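# Tight bounds on the slowdown of primal-dual dynamics under faster time scales

Claude

*Autonomous unpublished manuscript*

*Abstract*—Worst-case bounds suggest that primal-dual gradient flow dynamics can only benefit from a faster primal or dual variable. We ask whether this is true on a fixed problem. For linear equality constraints of rank $r$ and a smooth strongly convex objective that is twice differentiable at the solution, we show that the asymptotic convergence rate can drop, but by a factor of at most $2r+1$. This factor is sharp, and it involves neither the number of variables nor any condition number. In fact, we find in closed form the worst-case ratio of the rates at any two pairs of time scales. We then consider arbitrary continuously differentiable convex-concave functions with a unique saddle point. Their finite-horizon rate, measured with a norm and a horizon adapted to the time scales, drops by a factor of at most four. For quadratic saddle functions on the whole space, it never drops. Consequently, within this class, global exponential stability for one pair of time scales implies it for all pairs.

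*Index Terms*—Convex optimization, exponential stability, gradient flow dynamics, primal-dual methods, time scale separation.

## I. INTRODUCTION

Consider the convex problem

$$\underset{x}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\ \ Ex-q=0 \tag{1}$$

with $x\in\mathbb R^n$ and a matrix $E\in\mathbb R^{d\times n}$ of rank $r$. A saddle point of its Lagrangian

$$\mathcal L(x;y)=f(x)+y^T(Ex-q) \tag{2}$$

can be computed with the Primal-Dual (PD) gradient flow dynamics

$$\dot x=-\alpha_1\nabla_x\mathcal L(x;y),\qquad \dot y=\alpha_2\nabla_y\mathcal L(x;y). \tag{3}$$

We keep the problem fixed and replace the positive time scale parameters $\alpha=(\alpha_1,\alpha_2)$ by

$$\alpha'=(k_1\alpha_1,\,k_2\alpha_2). \tag{4}$$

If $k_1,k_2\ge1$, neither variable has been slowed down. How much slower can the convergence become?

Dynamics (3) originate in [1]. For smooth strongly convex $f$, their exponential stability was proved in [2] under a rank assumption, which was removed in [3]. Ozaslan and Jovanović [4] then determined how the guaranteed rate depends on the time scales. If $f$ is $m$-strongly convex with an $L$-Lipschitz gradient and $\underline\sigma$ is the smallest nonzero singular value of $E$, their theorem gives a rate of at least

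$$\min\{\alpha_1m/4,\ \alpha_2\underline\sigma^2/L\}.$$

This expression is nondecreasing in both parameters, which suggests that $\alpha_2$ only has to be large enough. However, an individual problem can converge much faster than the worst member of its class. A worst-case bound does not say how much of this advantage survives when a parameter is increased.

Unequal time scales have also been used to stabilize nonconvex min-max dynamics [5]–[7], and the limiting behavior of convex-concave flows was described in [8]. For linearized games, Wang and Chizat [9] characterized stability and expanded the rate in the regime where the coupling dominates. An and Lu [10] asked how convergence depends on $\alpha_2/\alpha_1$. For quadratic games near the quasi-static regimes, they obtained rates proportional to $\min\{\alpha_1,\alpha_2\}$, with constants determined by coercivity assumptions.

Related facts are known for other dissipative systems. Strong damping can slow decay [11]. Haraux's argument [12] shows that the exponential stability of linear second-order systems with bounded damping does not depend on the damping gain. The asymptotic variance of Langevin samplers is monotone in the strength of the irreversible drift [13]. To the best of our knowledge, no earlier result compares the actual rates of (3) at two arbitrary pairs of time scales with constants that are free of the problem data.

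In this paper, we obtain two such comparisons. The first concerns the asymptotic rate for problem (1) when $f$ is smooth, strongly convex, and twice differentiable at the solution. It is exact for all $n$, $r$, $k_1$, and $k_2$, and it shows that the largest possible slowdown is governed by the rank of $E$. The second concerns a finite-horizon rate. It holds with an absolute constant for every continuously differentiable convex-concave function with a unique saddle point, and it covers projected dynamics.

Section II defines the two rates, Section III states the results, and Section IV proves them. Examples are given in Section V and closing remarks in Section VI.

*Notation:* We write $\mathcal R(A)$, $\mathcal N(A)$, and $A^*$ for the range, null space, and conjugate transpose of $A$. The smallest real part of its eigenvalues is $\mu(A)$. The Euclidean norm is $\|\cdot\|$, the direct sum is $\oplus$, and $\mathrm j=\sqrt{-1}$.

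## II. BACKGROUND

For Lagrangian (2), dynamics (3) read

$$\dot x=-\alpha_1(\nabla f(x)+E^Ty),\qquad \dot y=\alpha_2(Ex-q). \tag{5}$$

Suppose that $q\in\mathcal R(E)$ and that $f$ is strongly convex with a Lipschitz gradient. The component of $y$ in $\mathcal N(E^T)$ is constant and does not affect $x$. We discard it by replacing $(E,q,y)$ with $(U^TE,U^Tq,U^Ty)$, where the columns of $U$ form an orthonormal basis of $\mathcal R(E)$. Thus, without loss of generality, $E\in\mathbb R^{r\times n}$ has full row rank.

The state $z=(x,y)$ then converges to the unique saddle point $z^\star=(x^\star,y^\star)$ [3], [4]. The *asymptotic rate* is

$$\rho(\alpha):=\inf_{z(0)\ne z^\star}\ \liminf_{t\to\infty}\ -\frac1t\log\|z(t)-z^\star\|. \tag{6}$$

For quadratic $f$, this is also the supremum of the rates of global exponential stability.

More generally, let $\mathcal L$ be continuously differentiable and convex-concave on a product $X\times Y$ of closed convex sets, with a unique saddle point $z^\star$. The projected PD dynamics are

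$$\dot x\in-\alpha_1\big(\nabla_x\mathcal L+\partial I_X(x)\big),\qquad \dot y\in\alpha_2\big(\nabla_y\mathcal L-\partial I_Y(y)\big), \tag{7}$$

where $\partial I_X$ and $\partial I_Y$ are the normal cones. These dynamics reduce to (3) when $X\times Y$ is the whole space, and they handle inequality constraints when $Y$ is an orthant.

The negative of the right-hand side of (7) is maximal monotone [14] in the inner product associated with

$$\|z\|_\alpha^2:=\|x\|^2/\alpha_1+\|y\|^2/\alpha_2.$$

Hence, each initial condition in $X\times Y$ generates a unique Lipschitz trajectory, and the $\|\cdot\|_\alpha$-distance between any two trajectories is nonincreasing [15, Theorem 3.1]. For $T>0$, we define the contraction factor and the *finite-horizon rate* by

$$c_\alpha(T):=\sup_{z(0)\ne z^\star}\frac{\|z(T)-z^\star\|_\alpha}{\|z(0)-z^\star\|_\alpha},\qquad \rho(\alpha;T):=\frac2T\,\frac{1-c_\alpha(T)}{1+c_\alpha(T)}. \tag{8}$$

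If $c_\alpha(T)=e^{-\gamma T}$, then $\rho(\alpha;T)=(2/T)\tanh(\gamma T/2)$. This is at most $\gamma$, and it is close to $\gamma$ when $\gamma T\le1$. Iterating over intervals of length $T$ shows that, whenever $0\le\gamma\le\rho(\alpha;T)$,

$$\|z(t)-z^\star\|_\alpha\le e^{\gamma T}e^{-\gamma t}\,\|z(0)-z^\star\|_\alpha,\qquad\forall t\ge0. \tag{9}$$

## III. MAIN RESULTS

Throughout, $\alpha$ and $\alpha'$ are related by (4), with arbitrary $k_1,k_2>0$.

*Assumption 1:* In problem (1), $q\in\mathcal R(E)$ and $r\ge1$. The function $f$ is strongly convex, and $\nabla f$ is Lipschitz continuous and differentiable at $x^\star$.

Let

$$N:=\min\{n+r,\ 2r+1\},$$

so that $N=2r$ if $n=r$ and $N=2r+1$ if $n>r$. For $\theta>0$, define

$$\phi_N(\theta):=\frac{1-\tau^2}{1+2\tau\cos\omega+\tau^2},\qquad \tau:=\left|\frac{\theta-1}{\theta+1}\right|^{1/N}, \tag{10}$$

where $\omega:=0$ if $(-1)^N(\theta-1)\ge0$ and $\omega:=\pi/N$ otherwise.

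*Theorem 1:* Under Assumption 1, the asymptotic rates of (5) satisfy

$$\frac{\rho(\alpha')}{\rho(\alpha)}\ \ge\ \sqrt{k_1k_2}\ \phi_N\!\left(\sqrt{k_1/k_2}\right). \tag{11}$$

For all $n\ge r\ge1$ and all $\alpha,k_1,k_2$, the right-hand side is the infimum of the left-hand side over strongly convex quadratic problems with $n$ variables and constraint rank $r$.

*Corollary 1:* Under Assumption 1,

$$\frac{\min\{k_1,k_2\}}{N}\ \le\ \frac{\rho(\alpha')}{\rho(\alpha)}\ \le\ N\max\{k_1,k_2\}. \tag{12}$$

In particular, increasing the time scale parameters divides the rate by at most $N\le2r+1$. The worst-case slowdown tends to $N$ if $n>r$, $k_1=1$, and $k_2\to\infty$. It also tends to $N$ if $n=r$, $k_2=1$, and $k_1\to\infty$.

The case $n=r=1$ recovers the factor of two that is lost by overdamping a scalar oscillator. With one constraint and any number $n\ge2$ of variables, the sharp factor is three.

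Corollary 1 also quantifies the value of tuning. For fixed $\alpha_1$, it gives

$$\sup_{\alpha_2>0}\rho(\alpha_1,\alpha_2)\le(2r+1)\liminf_{\alpha_2\to\infty}\rho(\alpha_1,\alpha_2),$$

and the constant cannot be reduced when $n>r$. Thus, on an individual problem, the saturation regime of [4] can be preceded by a peak, whose relative height is limited only by the rank.

The structure behind Theorem 1 has two further consequences. The first is that the rank also controls the transient.

*Proposition 1:* Let Assumption 1 hold with a quadratic $f$. For all $\delta\in(0,1)$ and $t\ge0$,

$$\|z(t)-z^\star\|_\alpha\le\left(\frac{1+\delta}{1-\delta}\right)^{N-1}e^{-\delta\rho(\alpha)t}\,\|z(0)-z^\star\|_\alpha.$$

The second applies to the linearized games of [9], [10], with no coercivity assumption and no restriction on $\alpha_2/\alpha_1$.

*Proposition 2:* Let $Q\in\mathbb R^{n\times n}$ and $R\in\mathbb R^{d\times d}$ be symmetric positive semidefinite, let $F\in\mathbb R^{d\times n}$, and set

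$$H_\alpha:=\begin{bmatrix}\alpha_1Q&\sqrt{\alpha_1\alpha_2}\,F^T\\-\sqrt{\alpha_1\alpha_2}\,F&\alpha_2R\end{bmatrix}. \tag{13}$$

Then $\mu(H_{\alpha'})\ge\min\{k_1,k_2\}\,\mu(H_\alpha)/(2\min\{n,d\}+1)$.

For the finite-horizon rate, even the dependence on the rank disappears, and much weaker assumptions suffice.

*Assumption 2:* The function $\mathcal L$ is continuously differentiable. It is convex-concave on a product $X\times Y$ of closed convex sets and has a unique saddle point there.

*Theorem 2:* Under Assumption 2, dynamics (7) satisfy, for every $T>0$,

$$\rho\big(\alpha';\,T/\sqrt{k_1k_2}\big)\ \ge\ \tfrac14\min\{k_1,k_2\}\,\rho(\alpha;T). \tag{14}$$

If $\mathcal L$ is quadratic and $X\times Y$ is the whole space, then (14) holds with $1$ in place of $1/4$.

In the quadratic case, the function $\alpha\mapsto\rho(\alpha;T/\sqrt{\alpha_1\alpha_2})$ is therefore nondecreasing in each parameter.

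*Corollary 2:* Let Assumption 2 hold. Suppose that, for some $c\ge1$ and $\gamma>0$, all trajectories of (7) with parameters $\alpha$ satisfy

$$\|z(t)-z^\star\|_\alpha\le c\,e^{-\gamma t}\|z(0)-z^\star\|_\alpha,\qquad\forall t\ge0. \tag{15}$$

Then all trajectories with parameters $\alpha'$ satisfy

$$\|z(t)-z^\star\|_{\alpha'}\le e^{1/4}e^{-\gamma't}\|z(0)-z^\star\|_{\alpha'},\qquad \gamma':=\frac{\min\{k_1,k_2\}\,\gamma}{4\log(3c)}.$$

The logarithm is necessary. For each $c=9^r$ with integer $r\ge1$, there are a quadratic problem (1) satisfying (15) and factors $k_1=1<k_2$ for which $\rho(\alpha')<9\gamma'$.

Thus, under Assumption 2, time scale separation can neither create nor destroy global exponential stability. This contrasts with the nonconvex setting [6].

## IV. PROOFS OF MAIN THEOREMS

Section IV-A reduces Theorem 1 to an eigenvalue problem. Section IV-B constructs a block triangular form in which the number of blocks depends only on the rank. Section IV-C uses this form to prove (11), and Section IV-D establishes tightness. The propositions are proved in Section IV-E. Section IV-F proves Theorem 2, by an independent argument, and Corollary 2.

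### A. Linearization

Let $W:=\nabla^2f(x^\star)\succ0$ and $\psi:=\big((x-x^\star)/\sqrt{\alpha_1},\,(y-y^\star)/\sqrt{\alpha_2}\big)$. Then (5) becomes

$$\dot\psi=-H_\alpha\psi+o(\|\psi\|),$$

where $H_\alpha$ is given by (13) with $(Q,F,R)=(W,E,0)$.

*Lemma 1:* Under Assumption 1, $\rho(\alpha)=\mu(H_\alpha)>0$.

*Proof:* A unit eigenvector $(u,v)$ with eigenvalue $\lambda$ satisfies $\operatorname{Re}\lambda=\alpha_1u^*Wu$. This is positive, because $u=0$ would force $E^Tv=0$ and hence $v=0$.

Let $\gamma>0$ differ from the real parts of all eigenvalues. By the inertia theorem [16], there is a symmetric $P$ with

$$(H_\alpha-\gamma I)^TP+P(H_\alpha-\gamma I)\succ0.$$

This $P$ is positive definite if $\gamma<\mu(H_\alpha)$, and it has a negative eigenvalue otherwise. Near the origin, $V:=\psi^TP\psi$ satisfies $\dot V\le-2\gamma V$.

In the first case, $\rho(\alpha)\ge\gamma$ because all trajectories converge. In the second case, start near the origin with $V(0)<0$. The trajectory stays near the origin since $\|\psi\|$ is nonincreasing. Hence $|V(t)|\ge e^{-2\gamma t}|V(0)|$, and $\rho(\alpha)\le\gamma$. ∎

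Write $H_\alpha=D+J$, with $D\succeq0$ symmetric and $J$ skew-symmetric. Then

$$H_{\alpha'}=\sqrt{k_1k_2}\,(\theta D+J),\qquad\theta:=\sqrt{k_1/k_2}. \tag{16}$$

After dividing by $\mu(H_\alpha)$, inequality (11) reduces to the following claim: if $\mu(D+J)=1$, then $\mu(\theta D+J)\ge\phi_N(\theta)$.

### B. A triangular form with at most $2r+1$ blocks

Saddle point matrices are self-adjoint in an indefinite inner product; see, e.g., [17]. We use this symmetry to split off one dual dimension at a time. The first step of the induction is a classical fact of Pontryagin type [18], whose short proof we include.

*Lemma 2:* Let

$$H=\begin{bmatrix}Q&F^*\\-F&R\end{bmatrix}$$

be a complex matrix, where $Q$ and $R$ are Hermitian, $R$ is $r\times r$, and $\mu(H)\ge1$. There is a possibly empty real diagonal matrix $\Lambda\succeq I$ such that $\Lambda\oplus H$ is unitarily similar to a block upper triangular matrix $M$ with at most $2r+1$ diagonal blocks, each satisfying $M_{ii}+M_{ii}^*\succeq2I$.

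*Proof:* We use induction on $r$. If $r=0$, then $H=Q\succeq I$ and one block suffices. Let $r\ge1$ and $G:=I\oplus(-I_r)$, so that $H^*G=GH$.

*Step 1: some eigenvector $\xi$ satisfies $\xi^*G\xi\le0$.* Suppose instead that $\xi^*G\xi>0$ for all eigenvectors. Since $\xi^*GH\xi=\lambda\,\xi^*G\xi$ is real, all eigenvalues are real. There are no nontrivial Jordan chains, because $(H-\lambda I)\eta=\xi$ would give

$$\xi^*G\xi=\big((H-\lambda I)\xi\big)^*G\eta=0.$$

The eigenspaces therefore span the whole space. They are mutually $G$-orthogonal, and $G$ is positive definite on each of them. Hence $G\succ0$, a contradiction.

*Step 2: we may assume $\xi^*G\xi=0$.* Write $\xi=(u,v)$ and $H\xi=\lambda\xi$. If $\|u\|<\|v\|$, then $\lambda$ is real and $\lambda\ge1$. Replace $H$ by $\lambda\oplus H$, assigning the new coordinate to the block $Q$. The hypotheses and $r$ are unchanged. Prepending the entry $(\|v\|^2-\|u\|^2)^{1/2}$ to $u$ gives an eigenvector with $\|u\|=\|v\|\ne0$.

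*Step 3: deflation.* The vectors $\xi=(u,v)$ and $G\xi=(u,-v)$ are now orthogonal, and $H^*G\xi=\lambda G\xi$. With respect to the orthogonal decomposition

$$\operatorname{span}\{\xi\}\ \oplus\ (u^\perp\times v^\perp)\ \oplus\ \operatorname{span}\{G\xi\},$$

the matrix $H$ is therefore block upper triangular, with diagonal blocks $\lambda$, $H_0$, and $\bar\lambda$.

The compression $H_0$ has the form in the lemma, with $r-1$ in place of $r$, and its eigenvalues are eigenvalues of $H$. By induction, some $\Lambda_0\oplus H_0$ has the required form with at most $2r-1$ blocks. Append $\Lambda_0$ to $H$ as a direct summand and group it with the middle block. This preserves the triangular structure. The two outer blocks satisfy $\operatorname{Re}\lambda\ge1$, so at most $2r+1$ blocks are needed. ∎

Schur's theorem provides another such form, with $n+r$ scalar blocks. Thus $N$ blocks always suffice. By appending ones to $\Lambda$, we may assume that there are exactly $N$.

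Passing from $H$ to $\Lambda\oplus H$ replaces $\theta D+J$ by $\theta\Lambda\oplus(\theta D+J)$, which only adds eigenvalues. Inequality (11) therefore follows from the next lemma.

### C. Eigenvalues after a change of time scales

The proof views a triangular dissipative matrix as a cascade of lossless sections, an idea that goes back to Livšic [19].

*Lemma 3:* Let $M$ be block upper triangular with $N\ge2$ diagonal blocks satisfying $M_{ii}+M_{ii}^*\succeq2I$. Let $D$ and $J$ be its Hermitian and skew-Hermitian parts, and suppose that $D\succeq0$. Then $\mu(\theta D+J)\ge\phi_N(\theta)$ for all $\theta>0$.

*Proof:* The case $\theta=1$ is immediate, so let $\theta\ne1$. Factor $2D=B^*B$ and partition $B=[B_1\ \cdots\ B_N]$. Triangularity gives

$$M_{il}=B_i^*B_l\quad(i<l),\qquad M_{ii}+M_{ii}^*=B_i^*B_i\succeq2I. \tag{17}$$

Let $(\theta D+J)\xi=\nu\xi$ with $\xi\ne0$, and set $\delta:=\operatorname{Re}\nu\ge0$. Define

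$$u_i:=\frac{1-\theta}{2}\,B\xi-\sum_{l>i}B_l\xi_l,\qquad i=0,\dots,N. \tag{18}$$

The eigenvalue equation can be written as $(M-\nu I)\xi=\frac{1-\theta}2B^*B\xi$. Together with (17) and (18), it yields

$$(M_{ii}-\nu I)\xi_i=B_i^*u_i,\qquad u_i-u_{i-1}=B_i\xi_i,\qquad u_N=\frac{\theta-1}{\theta+1}\,u_0. \tag{19}$$

Consequently,

$$\|u_{i-1}\|^2-\|u_i\|^2=\|B_i\xi_i\|^2-2\operatorname{Re}\big[\xi_i^*(M_{ii}-\nu I)\xi_i\big]=2\delta\|\xi_i\|^2.$$

Since $2\|\xi_i\|^2\le\|B_i\xi_i\|^2$, we obtain

$$0\le\|u_{i-1}\|^2-\|u_i\|^2\le\delta\,\|u_{i-1}-u_i\|^2. \tag{20}$$

If $u_0=0$, then all $u_i$ vanish. This gives $B_i\xi_i=0$ for all $i$, and hence $\xi=0$. Thus $u_0\ne0$, and (19) shows that $0<\|u_N\|<\|u_0\|$. It follows that all $u_i$ are nonzero and that $\delta>0$. Because $\phi_N\le1$, we may assume $\delta<1$ and write $\delta=\tanh\beta$.

Let $\ell_i:=\log(\|u_{i-1}\|/\|u_i\|)$. Let $\omega_i\in[0,\pi]$ be the angle between $u_i$ and $-u_{i-1}$ in the real inner product $\operatorname{Re}(u^*v)$. Dividing (20) by $2\|u_{i-1}\|\|u_i\|$ gives

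$$\sinh\ell_i\le\delta\,(\cosh\ell_i+\cos\omega_i). \tag{21}$$

This is equivalent to $\sinh(\ell_i-\beta)\le\sinh\beta\cos\omega_i$, that is, to $\ell_i\le h(\omega_i)$, where

$$h(s):=\beta+\operatorname{arsinh}(\sinh\beta\cos s).$$

The function $h$ is decreasing on $[0,\pi]$, and $h-\beta$ is odd about $\pi/2$. It is concave on $[0,\pi/2]$, since

$$-h'(s)=\frac{\sinh\beta\,\sin s}{\sqrt{1+\sinh^2\beta\cos^2s}}$$

is increasing there. With $\omega$ as in (10), we claim that

$$\sum_{i=1}^Nh(\omega_i)\le Nh(\omega). \tag{22}$$

If $\omega=0$, this follows from monotonicity. Otherwise, (19) shows that $(-1)^Nu_N$ is a negative multiple of $u_0$. The angles between consecutive vectors $(-1)^iu_i$ are the $\omega_i$, so the triangle inequality for angles gives $\sum_i\omega_i\ge\pi$. By monotonicity, it suffices to prove (22) for nonnegative numbers $\omega_i$ whose sum equals $\pi$.

Suppose that one of these numbers exceeds $\pi/2$, say $\omega_1=\pi/2+\varepsilon$. Then $\omega_2\le\pi/2-\varepsilon$, and symmetry and concavity give

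$$h(\tfrac\pi2)-h(\omega_1)=h(\tfrac\pi2-\varepsilon)-h(\tfrac\pi2)\ge h(\omega_2)-h(\omega_2+\varepsilon).$$

Replacing $(\omega_1,\omega_2)$ by $(\pi/2,\omega_2+\varepsilon)$ therefore does not decrease the left-hand side of (22). All numbers now lie in $[0,\pi/2]$, and Jensen's inequality proves (22).

By (19), the average of the $\ell_i$ is $\ell:=\log(1/\tau)$. Hence $\ell\le h(\omega)$, which in the form (21) reads

$$\delta\ge\frac{\sinh\ell}{\cosh\ell+\cos\omega}=\phi_N(\theta).\qquad∎$$

### D. Tightness of the bound in (11)

Extremal spectral abscissas often occur at multiple eigenvalues [20]. We construct a problem for which all eigenvalues coincide. By rescaling $W$ and $E$, we may take $\alpha=(1,1)$. Let

$$p_\pm(\lambda):=\tfrac12\big[(\lambda+1)^N\pm(\lambda-1)^N\big],\qquad\sigma_i:=\cot\frac{(2i-1)\pi}{2N},\quad i=1,\dots,r.$$

The monic polynomial $p_+$ has the simple roots $\pm\mathrm j\sigma_i$, together with $0$ if $N$ is odd.

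With $g:=((\lambda+1)/(\lambda-1))^N$, we have $p_-/p_+=(g-1)/(g+1)$ and $g'=2Ng/(1-\lambda^2)$. At a root of $p_+$ we have $g=-1$, so the residue of $p_-/p_+$ equals $(1-\lambda^2)/N$. Therefore,

$$\frac{p_-(\lambda)}{p_+(\lambda)}=\sum_{i=1}^r\frac{2(1+\sigma_i^2)}{N}\,\frac{\lambda}{\lambda^2+\sigma_i^2}+\frac{N-2r}{N\lambda}. \tag{23}$$

First let $n=N-r$, which equals $r$ or $r+1$. Take $E=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, with a zero column appended if $n=r+1$. Take $W=ww^T$, where

$$w_i=\sqrt{2(1+\sigma_i^2)/N}\quad(i\le r),\qquad w_{r+1}=1/\sqrt N\quad\text{if }n=r+1.$$

Then $\det(\lambda I-J)=p_+(\lambda)$, and the primal block of $(\lambda I-J)^{-1}$ is $\lambda(\lambda^2I+E^TE)^{-1}$. The determinant formula for rank-one updates and (23) give

$$\det(\lambda I-\theta D-J)=p_+(\lambda)-\theta p_-(\lambda)=\tfrac12\big[(1+\theta)(\lambda-1)^N+(1-\theta)(\lambda+1)^N\big].$$

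For $\theta=1$, all eigenvalues equal one. In general, the eigenvalues are $\lambda=(1-\zeta)/(1+\zeta)$, where

$$\zeta^N=(-1)^N\,\frac{\theta-1}{\theta+1}.$$

Their real parts are $(1-\tau^2)/|1+\zeta|^2$. The smallest one corresponds to $|\arg\zeta|=\omega$ and equals $\phi_N(\theta)$.

If $n>r+1$, append decoupled unconstrained variables with curvature $\max\{1,1/\theta\}$. This changes neither $\mu(D+J)$ nor $\mu(\theta D+J)$. Finally, the objectives $f(x)=\frac12x^T(W+\epsilon I)x$, with $\epsilon>0$ and $q=0$, satisfy Assumption 1. By continuity of the eigenvalues, they approach equality in (11) as $\epsilon\to0$. This completes the proof of Theorem 1. ∎

*Proof of Corollary 1:* Let $\vartheta:=\min\{\theta,1/\theta\}$, so that $\sqrt{k_1k_2}\,\vartheta=\min\{k_1,k_2\}$. The case $\vartheta=1$ is trivial. For $\vartheta<1$, concavity of $\tanh$ on $[0,\infty)$ gives

$$\phi_N(\theta)\ge\frac{1-\tau}{1+\tau}=\tanh\Big(\frac{\operatorname{artanh}\vartheta}{N}\Big)\ge\frac\vartheta N. \tag{24}$$

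This proves the lower bound in (12). Exchanging $\alpha$ and $\alpha'$ proves the upper bound. In both limits described in the corollary, $\omega=0$ and $\vartheta\to0$. The first inequality in (24) is then an equality, and $\phi_N(\theta)/\vartheta\to1/N$. ∎

### E. Proofs of Propositions 1 and 2

*Proof of Proposition 1:* Rescale time so that $\rho(\alpha)=1$. By Section IV-B, it suffices to prove the estimate for $\dot\xi=-M\xi$, where $M$ satisfies (17). Let $v_i:=\sum_{l>i}B_l\xi_l$, so that $v_N=0$. Then $\dot\xi_i=-M_{ii}\xi_i-B_i^*v_i$, and

$$\frac{d}{dt}\|\xi_i\|^2=\|v_i\|^2-\|v_{i-1}\|^2,\qquad2\|\xi_i\|^2\le(\|v_{i-1}\|+\|v_i\|)^2.$$

Set $g:=(1+\delta)/(1-\delta)$, $V:=\sum_{i=1}^Ng^{2i}\|\xi_i\|^2$, and $S:=\sum_{i=0}^{N-1}g^{2i}\|v_i\|^2$. The first relation gives $\dot V\le-(g^2-1)S$. The second, with Minkowski's inequality, gives $2V\le(g+1)^2S$. Hence $\dot V\le-2\delta V$. The claim follows from $g^2\|\xi\|^2\le V\le g^{2N}\|\xi\|^2$. ∎

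*Proof of Proposition 2:* Exchanging the two blocks if necessary, assume $d\le n$, and put $N=2d+1$. The claim is trivial if $\mu(H_\alpha)=0$, so normalize $\mu(H_\alpha)=1$.

Apply Lemma 2 and absorb $\Lambda$ into the primal block, so that $M=U^*H_\alpha U$ for a unitary $U$. Identity (16) now holds with the scalar $\theta$ replaced by $\Theta:=\theta I\oplus\theta^{-1}I$. This matrix commutes with the block diagonal symmetric part $D$ of $H_\alpha$.

Take $B:=(2D)^{1/2}U$, and replace $1-\theta$ by $I-\Theta$ in (18). The first two identities in (19), and hence (20), are unchanged. The third becomes

$$u_N=(\Theta-I)(\Theta+I)^{-1}u_0,$$

so that $\|u_N\|=\tau^N\|u_0\|$ still holds. The argument for $\omega=0$ used only this relation between the norms. It gives $\delta\ge(1-\tau)/(1+\tau)$, and (24) completes the proof. ∎

### F. Convex-concave saddle functions

As in [12], we compare trajectories of two different flows. Here, a rescaling of time and of one variable aligns the two flows, and convexity-concavity bounds their separation by the energy that they dissipate.

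*Proof of Theorem 2:* Multiplying both parameters by $k$ only rescales time, so $\rho(k\alpha;T/k)=k\rho(\alpha;T)$. We may thus assume $\min\{k_1,k_2\}=1$. The case $k_1=k_2$ is trivial. Exchanging the roles of the variables if necessary, let $k_1=1$ and $k_2=\theta^{-2}$, with $\theta\in(0,1)$. After scaling and translation, we may also assume that $\alpha=(1,1)$, $z^\star=0$, and $\mathcal L(0;0)=0$.

Take a trajectory with parameters $\alpha'$ and a nonzero initial condition. Let $(x(t),y(t))$ be its value at time $\theta t$, and set $\psi:=(x,\theta y)$. Then $\|\psi\|=\|(x,y)\|_{\alpha'}$ and, for almost every $t$,

$$\dot\psi=(-\theta p,\ g),\qquad p\in\nabla_x\mathcal L(x;y)+\partial I_X(x),\quad g\in\nabla_y\mathcal L(x;y)-\partial I_Y(y).$$

Let $\bar z=(\bar x,\bar y)$ be the trajectory with parameters $\alpha$ that starts at $\eta\psi(0)$. The number $\eta>0$ will be chosen below. Any $\eta\le1$ is admissible, since $X$ and $Y$ are convex and contain the origin. Write $\dot{\bar z}=(-\bar p,\bar g)$ in the same way.

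Define

$$a:=p^Tx-\mathcal L(x;y),\qquad b:=\mathcal L(x;y)-g^Ty,$$

and define $\bar a$ and $\bar b$ analogously. Convexity and concavity give, for all $u\in X$ and $v\in Y$,

$$p^Tu\le a+\mathcal L(u;y),\qquad-g^Tv\le b-\mathcal L(x;v), \tag{25}$$

and the same inequalities hold for the barred quantities. Taking $u=0$ and $v=0$, and using $\mathcal L(0;y)\le0\le\mathcal L(x;0)$, shows that $a,b,\bar a,\bar b\ge0$.

Next, evaluate (25) and its barred version at the other trajectory and add them in pairs. The mixed values $\mathcal L(x;\bar y)$ and $\mathcal L(\bar x;y)$ cancel, which leaves

$$\bar p^Tx-g^T\bar y\le\bar a+b,\qquad p^T\bar x-\bar g^Ty\le a+\bar b.$$

It follows that

$$\begin{aligned}-\frac{d}{dt}\,\bar z^T\psi&=(\bar p^Tx-g^T\bar y)+\theta\,(p^T\bar x-\bar g^Ty)\\&\le(\bar a+b)+\theta(a+\bar b)\\&\le C\,(a+b+\bar a+\bar b)\end{aligned} \tag{26}$$

with $C=1$. If $\mathcal L$ is quadratic and $X\times Y$ is the whole space, then $\mathcal L$ is homogeneous of degree two after our normalization. Euler's identity then gives $a=b$ and $\bar a=\bar b$, so (26) holds with $C=(1+\theta)/2$.

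The same quantities describe the dissipation of the two flows:

$$\frac{d}{dt}\|\psi\|^2=-2\theta(a+b),\qquad\frac{d}{dt}\|\bar z\|^2=-2(\bar a+\bar b).$$

Integrate (26) over $[0,T]$. At $t=0$, the vector $\bar z$ is a positive multiple of $\psi$. At $t=T$, we apply the Cauchy–Schwarz inequality. This gives

$$\|\bar z(0)\|\|\psi(0)\|-\|\bar z(T)\|\|\psi(T)\|\le\frac C2\left[\frac{\|\psi(0)\|^2-\|\psi(T)\|^2}{\theta}+\|\bar z(0)\|^2-\|\bar z(T)\|^2\right].$$

Write $\|\psi(0)\|=s(1+\kappa)$ and $\|\psi(T)\|=s(1-\kappa)$, with $s>0$ and $\kappa\in[0,1]$. Define $\bar s$ and $\bar\kappa$ from $\bar z$ in the same way. The last inequality becomes

$$s\bar s\,(\kappa+\bar\kappa)\le C\,\big(s^2\kappa/\theta+\bar s^2\bar\kappa\big). \tag{27}$$

The quantity $\bar s=(\|\bar z(0)\|+\|\bar z(T)\|)/2$ is continuous in $\eta$, vanishes at $\eta=0$, and is at least $\eta s/2$. Hence $\bar s=s/2$ for some $\eta\in(0,1]$. With $C=1$, inequality (27) then gives

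$$\kappa\ge\theta\bar\kappa/4.$$

In the quadratic case, every $\eta>0$ is admissible and we choose $\bar s=s$. With $C=(1+\theta)/2$, inequality (27) reduces to $(1-\theta)\bar\kappa\le(1-\theta)\kappa/\theta$, that is,

$$\kappa\ge\theta\bar\kappa.$$

By (8), we have $\bar\kappa\ge T\rho(\alpha;T)/2$, and the infimum of $\kappa$ over initial conditions equals $\theta T\rho(\alpha';\theta T)/2$. Both claims follow. ∎

*Proof of Corollary 2:* For $T:=\log(3c)/\gamma$, estimate (15) gives $c_\alpha(T)\le1/3$, and hence $\rho(\alpha;T)\ge1/T$. With $T':=T/\sqrt{k_1k_2}$, Theorem 2 gives $\rho(\alpha';T')\ge\gamma'$. Since $\gamma'T'\le1/4$, the stated estimate follows from (9).

For the last claim, use the problems of Section IV-D with $N=2r+1$. By Proposition 1 with $\delta=1/2$, they satisfy (15) with $c=9^r$ and $\gamma=\rho(\alpha)/2$. Thus $\gamma'=\rho(\alpha)/(8N\log3)$ when $k_1=1<k_2$. Taking $k_2$ large and then $\epsilon$ small makes $\rho(\alpha')/\gamma'$ arbitrarily close to $8\log3<9$. ∎

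## V. EXAMPLES

Our first example shows the slowdown with a single constraint. For $n=2$ and $r=1$, the extremal problem of Section IV-D is, after an orthogonal change of variables,

$$\text{minimize}\ \ \tfrac32x_1^2+\tfrac\epsilon2\|x\|^2\qquad\text{subject to}\ \ (\sqrt8\,x_1+x_2)/\sqrt3=0.$$

For $\alpha_1=1$ and $\epsilon\to0$, the characteristic polynomial of $H_\alpha$ tends to $\lambda^3-3\lambda^2+3\alpha_2\lambda-\alpha_2$. Formula (10) gives the following limiting rates.

| $\alpha_2$ | $1/4$ | $1/2$ | $1$ | $2$ | $4$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| rate | $0.119$ | $0.262$ | $1$ | $0.404$ | $0.362$ | $1/3$ |

The two regimes of [4] appear at the two ends of the table. Between them lies a peak that is three times as high as the saturation level.

Our second example shows that Theorem 1 has no analogue for three independent time scales. Let $n=r=2$, $E=I$, $q=0$, $\alpha_1=1$, and

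$$f(x)=\tfrac12(x_1+x_2)^2+\tfrac m2\|x\|^2.$$

Give each of the two dual variables its own parameter.

With dual parameters $(4,4)$, the direction $(1,-1)$ decouples. It contributes the factor $\lambda^2-m\lambda+4$ to the characteristic polynomial, so the rate is at most $m/2$.

With the smaller dual parameters $(1,4)$ and $m=0$, there is no eigenvalue on the imaginary axis. Indeed, the primal part of a corresponding eigenvector would be an eigenvector of $\operatorname{diag}(1,4)$ that is orthogonal to $(1,1)$, which is impossible. The rate therefore has a positive limit as $m\to0$.

Thus, speeding up a single dual coordinate can cause an arbitrarily large slowdown, even for $r=2$.

## VI. CONCLUSION

We determined how much a faster primal or dual variable can slow PD gradient flow dynamics on a fixed problem. For smooth strongly convex problems with linear equality constraints and a Hessian at the solution, the sharp factor for the asymptotic rate is $\min\{n+r,2r+1\}$. For continuously differentiable convex-concave functions with a unique saddle point, the finite-horizon rate loses a factor of at most four, and it is monotone for quadratics on the whole space. We do not know whether the constant four is optimal. It also remains open whether the asymptotic slowdown is bounded in terms of the rank alone when the objective has no Hessian at the solution.

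## REFERENCES

[1] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-linear Programming*. Stanford Univ. Press, 1958.

[2] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, vol. 3, no. 1, pp. 43–48, 2019.

[3] I. K. Ozaslan and M. R. Jovanović, "On the global exponential stability of primal-dual dynamics for convex problems with linear equality constraints," in *Proc. Amer. Control Conf.*, 2023, pp. 210–215.

[4] I. K. Ozaslan and M. R. Jovanović, "Tight lower bounds on the convergence rate of primal-dual dynamics for equality constrained convex problems," in *Proc. IEEE Conf. Decis. Control*, 2023.

[5] M. Heusel, H. Ramsauer, T. Unterthiner, B. Nessler, and S. Hochreiter, "GANs trained by a two time-scale update rule converge to a local Nash equilibrium," in *Adv. Neural Inf. Process. Syst.*, 2017.

[6] T. Fiez and L. Ratliff, "Gradient descent-ascent provably converges to strict local minmax equilibria with a finite timescale separation," arXiv:2009.14820, 2020.

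[7] T. T. Doan, "Convergence rates of two-time-scale gradient descent-ascent dynamics for solving nonconvex min-max problems," arXiv:2112.09579, 2021.

[8] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics—Part I," *IEEE Trans. Automat. Control*, vol. 66, no. 7, pp. 2933–2944, 2021.

[9] G. Wang and L. Chizat, "Local convergence of gradient methods for min-max games: Partial curvature generically suffices," arXiv:2305.17275, 2023.

[10] J. An and J. Lu, "Convergence of two-timescale gradient descent ascent dynamics: Finite-dimensional and mean-field perspectives," arXiv:2501.17122, 2025.

[11] A. Figotin and A. Welters, "Dissipative properties of systems composed of high-loss and lossless components," arXiv:1201.4122, 2012.

[12] A. Haraux, "Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps," *Portugal. Math.*, vol. 46, pp. 245–258, 1989.

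[13] L. Rey-Bellet and K. Spiliopoulos, "Variance reduction for irreversible Langevin samplers and diffusion on graphs," *Electron. Commun. Probab.*, vol. 20, 2015.

[14] R. T. Rockafellar, "Monotone operators associated with saddle-functions and minimax problems," in *Proc. Sympos. Pure Math.*, vol. 18, part 1, 1970, pp. 241–250.

[15] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[16] A. Ostrowski and H. Schneider, "Some theorems on the inertia of general matrices," *J. Math. Anal. Appl.*, vol. 4, pp. 72–84, 1962.

[17] M. Benzi and V. Simoncini, "On the eigenvalues of a class of saddle point matrices," *Numer. Math.*, vol. 103, pp. 173–196, 2006.

[18] I. Gohberg, P. Lancaster, and L. Rodman, *Indefinite Linear Algebra and Applications*. Birkhäuser, 2005.

[19] M. S. Livšic, *Operators, Oscillations, Waves (Open Systems)*. Amer. Math. Soc., 1973.

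[20] J. V. Burke, A. S. Lewis, and M. L. Overton, "Optimal stability and eigenvalue multiplicity," *Found. Comput. Math.*, vol. 1, pp. 205–225, 2001.
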